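\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ueta}{\underline{\eta}}

\title{Parametric rates for pure states in quantum homodyne tomography with low or unknown detection efficiency.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the purity of a state of light affects its estimation from noisy homodyne data. For general states, the entries of the density matrix can be estimated at the parametric rate when the detection efficiency $\eta$ is known and exceeds $1/2$, and not when $\eta<1/2$. We show that pure states escape both restrictions.\\
First, a least squares fit over all density matrices, with no bandwidth and no rank constraint, reaches the parametric rate at every state of finite rank and finite energy as soon as $\eta\geq0.448$. It does so for every $\eta>0$ if the photon number has all exponential moments. A barrier remains: for $\eta<1/e$, no measurement of the attenuated light gives the parametric rate over pure states of bounded energy. Second, an unknown pure state which is not coherent calibrates the detector. The efficiency is estimated at the parametric rate when $\eta>1/3$, and jointly with the state when $\eta\geq0.448$. This too becomes impossible for small $\eta$.
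\end{abstract}
\textbf{AMS subject classifications:} 62G05, 62G20, 81V80.\\
\textbf{Key Words:} Adaptive estimation, deconvolution, detection efficiency, minimax risk, pure state, quantum homodyne tomography, unknown noise level, Wigner function.

\section{Introduction}
\label{sec:1}

The state of one mode of light is described by an infinite density matrix $\rho$, or equivalently by a Wigner function $W_\rho$ on the plane. The state is pure when $\rho$ has rank one, that is, when $d^2=\int W_\rho^2$ takes its largest value $1/2\pi$. Quantum Homodyne Tomography (QHT) recovers $\rho$ from measurements of the field at random phases. A real detector registers only a fraction $\eta$ of the photons, and this adds a Gaussian noise to the data.

\paragraph{}
M\'eziani (2006) \cite{Mez} considered the estimation of $d^2$ from such data, in order to tell pure states from mixed ones. Two restrictions appear there, as in most of the statistical literature on QHT. First, the parametric rate is stated under a condition, $\eta>1/(1+4\alpha)$ for a smoothness index $\alpha$, which forces $\eta>1/2$ for all the pure states given as examples. Second, $\eta$ must be known. We show here that, for the estimation of the density matrix, purity itself lifts both restrictions.

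\paragraph{}
The bound $1/2$ goes back to D'Ariano \textit{et al.} (1995) \cite{DLP}. Each entry of $\rho$ is the expectation of a bounded pattern function when $\eta>1/2$, and the construction breaks down below this value. The status of the bound was disputed by D'Ariano and Macchiavello (1998) \cite{DM} and Kiss \textit{et al.} (1998) \cite{KHL}. It is now known that consistent estimation is possible for any $\eta>0$: see Butucea \textit{et al.} (2007) \cite{BGA} for the Wigner function, Aubry \textit{et al.} (2009) \cite{ABM} for the density matrix, and Esposito \textit{et al.} (2016) \cite{Esp}. Below $1/2$ these methods need a frequency cut-off and give nonparametric rates. Diagonal states observed by photon counting lead to the problem of lossy population recovery. There Polyanskiy \textit{et al.} (2017) \cite{PSW} proved that the quadratic risk changes at $\eta=1/2$ from $1/n$ to $n^{-\eta/(1-\eta)}$, up to logarithms.\\
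In finite dimension, positivity is known to help the recovery of matrices of low rank; see Cand\`es \textit{et al.} (2013) \cite{CSV} and Kalev \textit{et al.} (2015) \cite{KKD}. The gain there is in the number of measurement settings. In our problem the dimension is infinite, and the obstacle is an exponentially ill-posed deconvolution.\\
In classical deconvolution, an unknown Gaussian noise level can be estimated only at logarithmic rates over the nonparametric classes of Butucea and Matias (2005) \cite{BM}. In optics, detectors are calibrated with states from a known family, such as the squeezed states of Vahlbruch \textit{et al.} (2016) \cite{Vah}; see also the self-calibrating tomography of Mogilevtsev \textit{et al.} (2012) \cite{MRH}. Lupu-Gladstein \textit{et al.} (2024) \cite{LG} and Hertz \textit{et al.} (2025) \cite{Her} showed that the purity of an attenuated pure state is convex in the transmission and smallest at one half. Our calibration bound starts from their expansion of this purity.

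\paragraph{}
This paper makes three contributions.
\begin{enumerate}
\item The bound $1/2$ does not apply to states of finite rank. Under an energy condition alone, their entries are estimated at the rate $1/n$ for all $\eta\geq0.448$ (Theorem~\ref{theo:1}). The estimator is not told that the rank is finite. It comes with confidence sets which are valid for every state and shrink at the parametric rate when the rank is finite.
\item If the state is pure and not coherent, but otherwise unknown, then $\eta$ is estimated from the same data at the rate $1/n$ when $\eta>1/3$, and at a polynomial rate for every $\eta>0$ (Theorem~\ref{theo:2}).
\item Both problems have a positive critical efficiency, below which the parametric rate is impossible (Theorem~\ref{theo:3}).
\end{enumerate}
We bracket the two critical efficiencies, but we do not find their exact values.

\paragraph{}
Sections~\ref{sec:2} and~\ref{sec:3} set up the model. Section~\ref{sec:4} defines the estimators and states two stability inequalities. The theorems are in Section~\ref{sec:5} and examples in Section~\ref{sec:6}. Sections~\ref{sec:7}, \ref{sec:8} and~\ref{sec:9} contain the proofs.

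\section{Preliminaries}
\label{sec:2}

\subsection{Definitions}
\label{sec:2.1}

Let $(|j\rangle)_{j\geq0}$ be the Fock basis, $a|j\rangle=\sqrt j\,|j-1\rangle$ the annihilation operator and $N=a^*a$ the photon number. A state is a positive operator $\rho$ of trace one. Its entries are $\rho_{l,j}=\langle l|\rho|j\rangle$ and its energy is $\tr(\rho N)$. The displacement operators are $D(z)=e^{za^*-\bar za}$, and the vectors $D(z)|0\rangle$ are called coherent. The trace and Hilbert--Schmidt norms are written $\|\cdot\|_1$ and $\|\cdot\|_2$.

For $0<q<1$, we measure a Hermitian error $\Delta$ by
$$\mathcal L_q(\Delta)=\sum_{l\geq j\geq0}q^{l}\,|\Delta_{l,j}|^2 .$$
A bound on $E[\mathcal L_q(\widehat\rho_n-\rho)]$ gives the same rate for the quadratic risk of every fixed entry. The rate $1/n$ is called \textit{parametric}. The letters $C$ and $c$ denote positive constants which depend only on the fixed parameters of the statement at hand.

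\subsection{Quantum Homodyne Tomography}
\label{sec:2.2}

We refer to Leonhardt (1997) \cite{Leo} for the standard facts below and in Section~\ref{sec:3.2}. A perfect homodyne detector with phase $\phi$ measures the quadrature $(e^{-i\phi}a+e^{i\phi}a^*)/\sqrt2$. A detector of efficiency $\eta$ acts as a perfect one applied to the attenuated state $\Lambda_\eta(\rho)=\tr_2(V_\eta\rho V_\eta^*)$. Here $\tr_2$ is the partial trace over the lost photons and $V_\eta$ is the isometry
\begin{equation}
\label{iso}
V_\eta|j\rangle=\sum_{m=0}^j\binom jm^{1/2}\eta^{(j-m)/2}(1-\eta)^{m/2}\,|j-m\rangle\otimes|m\rangle .
\end{equation}
The map $\Lambda_\eta$ turns a displacement by $z$ into a displacement by $\sqrt\eta z$. For every matrix $\Delta$ with finitely many nonzero entries,
\begin{equation}
\label{moments}
\tr\big(\Lambda_\eta(\Delta)\,a^{*j}a^l\big)=\eta^{(j+l)/2}\tr\big(\Delta\,a^{*j}a^l\big).
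\end{equation}

\section{Statistical context}
\label{sec:3}

\subsection{Problem formulation}
\label{sec:3.1}

We observe $n$ independent pairs $(Y_\ell,\Phi_\ell)$, where
\begin{equation}
\label{model}
Y_\ell=\sqrt\eta\,X_\ell+\sqrt{(1-\eta)/2}\;\xi_\ell .
\end{equation}
The phase $\Phi_\ell$ is uniform on $[0,\pi]$, $X_\ell$ is the outcome of a perfect measurement of $\rho$ at this phase, and $\xi_\ell$ is an independent standard Gaussian variable.

We use two classes of states. For $M>0$ and $b\geq0$, let $\mathcal S(M,b)$ be the set of states $\rho$ such that
\begin{equation}
\label{class}
\sum_{j\geq0}j\,e^{bj}|\psi_j|^2\leq M\qquad\text{for every unit vector $\psi$ in the range of $\rho$.}
\end{equation}
The main case is $b=0$. The class $\mathcal S(M,0)$ contains all pure states of energy at most $M$. Every state of finite rank and finite energy belongs to it for some $M$, for instance its energy divided by its smallest nonzero eigenvalue.

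When $\eta$ is unknown, some assumption on $\rho$ is unavoidable, because $(\rho,\eta)$ and $(\Lambda_\eta(\rho),1)$ produce the same data. Among pure states the coherent ones must be excluded, since they stay coherent under loss. For $0<\theta<1$, let $\mathcal P(M,\theta)$ be the set of pure states $|\psi\rangle\langle\psi|$ of energy at most $M$ such that $|\langle\psi|D(z)|0\rangle|^2\leq1-\theta$ for all $z\in\mathbb C$. Every pure state of finite energy which is not coherent belongs to one of these classes.

\subsection{Fourier transforms and useful identities}
\label{sec:3.2}

\paragraph{Fourier transforms}
We write the Fourier transform of the Wigner function in polar coordinates, with radius $\sqrt{2u}$. For a trace class operator $\Delta$, put
$$\chi_\Delta(u,\phi)=\widetilde W_\Delta(\sqrt{2u}\cos\phi,\sqrt{2u}\sin\phi)=\tr\big(\Delta\,D(i\sqrt u\,e^{i\phi})\big),$$
$$h^\eta_\Delta(u,\phi)=\chi_{\Lambda_\eta(\Delta)}(u,\phi)=\chi_\Delta(\eta u,\phi)\,e^{-(1-\eta)u/2}.$$
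In the model \eqref{model}, $E[e^{\pm i\sqrt{2u}Y}\mid\Phi=\phi]$ equals $h_\rho^\eta(u,\phi)$ for the sign $+$ and $h_\rho^\eta(u,\phi+\pi)$ for the sign $-$.

A directional derivative of $\widetilde W_\rho$ has the form $\frac i2\tr(\rho(QD+DQ))$, where $D$ is a displacement and $Q$ a quadrature. Since $Q^2\leq2N+1$, we have $|\nabla\widetilde W_\rho|\leq\sqrt{2M+1}$ when the energy is at most $M$. As $|\widetilde W_\rho|\leq1$, it follows that, for $\eta$ bounded away from zero,
\begin{equation}
\label{reg}
|h^\eta_\rho|\leq e^{-(1-\eta)u/2},\qquad|\partial_\phi h^\eta_\rho|\leq C\sqrt u\,e^{-(1-\eta)u/2},\qquad|\partial_\eta h^\eta_\rho|\leq C(1+u).
\end{equation}

\paragraph{Laguerre expansions}
The harmonics of a function $f(u,\phi)$ are $f_k(u)=\frac1{2\pi}\int_0^{2\pi}f(u,\phi)e^{ik\phi}d\phi$. For $k\geq0$, the functions
$$\lambda_j^k(u)=\sqrt{j!/(j+k)!}\;u^{k/2}e^{-u/2}L_j^k(u),\qquad j\geq0,$$
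are bounded by $1$ and form an orthonormal basis of $\mathbb L_2(0,\infty)$. The $k$th harmonic of $\chi_\Delta$ carries the $k$th diagonal of $\Delta$:
\begin{equation}
\label{laguerre}
\chi_{\Delta,k}(u)=i^k\sum_{j\geq0}\Delta_{j+k,j}\,\lambda_j^k(u).
\end{equation}
For $|p|<1$, the generating function of the Laguerre polynomials $L_j^k$ gives
\begin{equation}
\label{gen}
\sum_{j\geq0}\binom{j+k}j^{1/2}\lambda_j^k(u)\,p^j=\frac{u^{k/2}}{\sqrt{k!}\,(1-p)^{k+1}}\exp\Big(-\frac u2\,\frac{1+p}{1-p}\Big).
\end{equation}

\section{Estimation procedure}
\label{sec:4}

\subsection{Minimum distance estimators}
\label{sec:4.1}

The $k$th harmonic of $h_\rho^\eta$ has the unbiased estimator
$$\widehat h_k(u)=\frac1{n}\sum_{\ell=1}^ne^{ik\Phi_\ell}\,\frac{e^{i\sqrt{2u}Y_\ell}+(-1)^ke^{-i\sqrt{2u}Y_\ell}}2,$$
whose variance is at most $1/n$. We compare sequences of harmonics in the norm
$$\|f\|_*^2=\sum_{k\in\mathbb Z}\frac1{1+k^2}\int_0^\infty\frac{|f_k(u)|^2}{(1+u)^4}\,du .$$
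Summing the variances gives, for every state and every $\eta$,
\begin{equation}
\label{variance}
E\|\widehat h-h^\eta_\rho\|_*^2\leq2/n .
\end{equation}

\begin{defi}
When $\eta$ is known, $\widehat\rho_n$ minimizes $\|\widehat h-h^\eta_{\rho'}\|_*$, to within $n^{-1/2}$, over all states $\rho'$.
\end{defi}

\begin{defi}
When $\eta$ is only known to lie in $[\ueta,1]$, the pair $(\widetilde\rho_n,\widetilde\eta_n)$ minimizes $\|\widehat h-h^{\eta'}_{\rho'}\|_*$, to within $n^{-1/2}$, over $(\rho',\eta')\in\mathcal P(M,\theta)\times[\ueta,1]$.
\end{defi}

Measurable choices are obtained by taking the first suitable element of a fixed dense sequence. The first problem is convex and involves no tuning parameter.

\subsection{Stability inequalities}
\label{sec:4.2}

The next two propositions take the place of a bias-variance decomposition. For $b\geq0$, let $s_b$ be the unique solution $s>1$ of
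\begin{equation}
\label{threshold}
\pi\sqrt{s^2-1}=\log\frac{s+1}{s-1}+2b,
\end{equation}
and put
$$\eta_b=\frac1{1+s_b},\qquad q_b=e^{-b}\,\frac{s_b-1}{s_b+1}.$$
Numerically $s_0>1.23$, $\eta_0=0.4479\ldots$ and $q_0>1/10$. Moreover $\eta_b\to0$ as $b\to\infty$. For $s\geq0$, define
$$I_s(\Delta)=\sum_{k\geq0}\frac1{1+k^2}\int_0^\infty|\chi_{\Delta,k}(u)|^2e^{-su}\,du .$$

\begin{prp}
\label{prop:1}
Let $M>0$, $b\geq0$, $1<s<s_b$ and $q=e^{-b}(s-1)/(s+1)$. For every $\rho\in\mathcal S(M,b)$ and every state $\rho'$,
$$\mathcal L_q(\rho'-\rho)\leq C\,I_s(\rho'-\rho).$$
\end{prp}

Nothing is assumed about the rank or the energy of $\rho'$. The data control $I_s$ for $s>(1-\eta)/\eta$. By \eqref{laguerre} and the Cauchy--Schwarz inequality, $I_s$ controls each entry of an arbitrary matrix when $s<1$, which is the origin of the bound $\eta>1/2$. Proposition~\ref{prop:1} goes beyond $s=1$.

\begin{prp}
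\label{prop:2}
Let $0<\ueta<1$ and $0<\kappa\leq1$, with $\kappa<2\ueta/(1-\ueta)$. For all $\rho,\rho'\in\mathcal P(M,\theta)$ and $\eta,\eta'\in[\ueta,1]$,
$$|\eta-\eta'|\leq C\,\|h^\eta_\rho-h^{\eta'}_{\rho'}\|_*^{\kappa}.$$
\end{prp}

Both propositions are proved in Section~\ref{sec:8}.

\section{Main results}
\label{sec:5}

The first theorem treats a known efficiency, the second an unknown one, and the third gives the lower bounds.

\begin{thm}
\label{theo:1}
Consider the model \eqref{model} with $0<\eta<1$ known. Let $M>0$, $b\geq0$, $0<q<q_b$ and $0<\kappa\leq1$, with $\kappa<s_b\,\eta/(1-\eta)$. Then
$$\sup_{\rho\in\mathcal S(M,b)}E\big[\mathcal L_q(\widehat\rho_n-\rho)\big]\leq C\,n^{-\kappa}.$$
The rate is therefore parametric when $\eta>\eta_b$. In particular, for $\eta\geq0.448$,
$$\sup_{\rho\in\mathcal S(M,0)}E\sum_{l\geq j\geq0}10^{-l}\,\big|(\widehat\rho_n)_{l,j}-\rho_{l,j}\big|^2\leq\frac Cn .$$
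Moreover, for $0<\alpha<1$, let $\mathcal C_n$ be the set of states $\rho'$ with $\|\widehat h-h^\eta_{\rho'}\|_*^2\leq2/(\alpha n)$. Whatever the true state $\rho$, it lies in $\mathcal C_n$ with probability at least $1-\alpha$. If $\rho\in\mathcal S(M,b)$, then on this event $\mathcal L_q(\rho'-\rho)\leq C(\alpha n)^{-\kappa}$ for all $\rho'\in\mathcal C_n$.
\end{thm}

\begin{thm}
\label{theo:2}
Consider the model \eqref{model} with $(\rho,\eta)\in\mathcal P(M,\theta)\times[\ueta,1]$ unknown, where $0<\ueta<1$. Let $0<\kappa\leq1$, with $\kappa<2\ueta/(1-\ueta)$. Then, uniformly in $(\rho,\eta)$,
$$E|\widetilde\eta_n-\eta|^2\leq C\,n^{-\kappa}.$$
The rate is therefore parametric when $\ueta>1/3$. If $\ueta>\eta_0$, we also have, uniformly in $(\rho,\eta)$,
$$E\big[\mathcal L_{1/10}(\widetilde\rho_n-\rho)\big]\leq\frac Cn .$$
\end{thm}

\begin{thm}
\label{theo:3}
The following bounds hold for $n$ large enough. In the first two, $M>0$, $\eta$ is known, and the infimum is over all estimators based on any joint measurement of $n$ copies of $\Lambda_\eta(\rho)$, homodyne or not.
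\begin{enumerate}
\item If $0<\eta<1/2$, then
$$\inf_{T_n}\ \sup_{\tr(\rho N)\leq M}E|T_n-\rho_{0,0}|^2\geq c\,(\log n)^{-8}\,n^{-\eta/(1-\eta)}.$$
\item If $0<\eta<1/e$ and $1/\log(1/\eta)<\kappa<1$, then
$$\inf_{T_n}\ \sup_{\rho\ \mathrm{pure},\ \tr(\rho N)\leq M}E|T_n-\rho_{0,0}|^2\geq c\,n^{-\kappa}.$$
\item There is an absolute constant $\eta_*>0$ such that, in the model \eqref{model} with $0<\ueta<\eta_*$, $M\geq2$ and $\theta\leq1/2$,
$$\inf_{T_n}\ \sup_{(\rho,\eta)\in\mathcal P(M,\theta)\times[\ueta,1]}E|T_n-\eta|^2\geq c\,n^{-4/5}.$$
\end{enumerate}
\end{thm}

Part 1 adapts the bound of \cite{PSW} to bounded energy, and is included for comparison. Together with Theorem~\ref{theo:1}, it shows that pure states are estimated faster than general states, by a power of $n$, for every $\eta<1/2$. Table~\ref{tab:1} collects the thresholds.

\begin{table}[htbp!]
\caption{The parametric rate under an energy bound}
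\label{tab:1}
\centering
\begin{tabular}{lll}
\hline\noalign{\smallskip}
Quantity estimated & Attained if & Impossible if\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Entries of a general state & $\eta>1/2$ & $\eta<1/2$\\
Entries of a pure state & $\eta>0.4479\ldots$ & $\eta<1/e=0.3678\ldots$\\
Efficiency, from an unknown pure state & $\ueta>1/3$ & $\ueta<\eta_*$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\begin{rmq}
The weights in $\mathcal L_q$ cannot be dropped. The two pure states of Section~\ref{sec:9.2} cannot be told apart reliably, and their Hilbert--Schmidt distance is of order $1/\log n$.
\end{rmq}

\begin{rmq}
The results concern rates. The constants $C$ given by the proofs are large and grow quickly with $M$, and the value obtained for $\eta_*$ is very small.
\end{rmq}

\section{Examples}
\label{sec:6}

Table~\ref{tab:2} returns to the states listed in \cite{Mez}. For the first four, the photon number has all exponential moments, so $\widehat\rho_n$ estimates each entry at the parametric rate however small $\eta$ is. For a squeezed state with parameter $\xi\neq0$, we have $|\psi_j|^2\leq e^{o(j)}(\tanh|\xi|)^j$. The thermal state has infinite rank and is not covered. Neither estimator uses the parametric form of these examples.

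\begin{table}[htbp!]
\caption{Application to usual states}
\label{tab:2}
\centering
\begin{tabular}{lll}
\hline\noalign{\smallskip}
State & In some $\mathcal S(M,b)$ for & In some $\mathcal P(M,\theta)$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Vacuum & every $b$ & no\\
Coherent & every $b$ & no\\
Single photon & every $b$ & yes\\
Schr\"odinger cat & every $b$ & yes\\
Squeezed & $b<\log\coth|\xi|$ & yes\\
Thermal & no $b$ & no\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\section{Proofs of the upper bounds}
\label{sec:7}

\paragraph{Proof of Theorem~\ref{theo:1}}
Put $\gamma=(1-\eta)/\eta$. Choose $s\in(1,s_b)$ so close to $s_b$ that $s>\kappa\gamma$ and $e^{-b}(s-1)/(s+1)\geq q$. Let $\Delta=\rho'-\rho$, where $\rho\in\mathcal S(M,b)$ and $\rho'$ is any state. A change of variable gives
$$\|h^\eta_\Delta\|_*^2\geq\eta^3\sum_{k\geq0}\frac1{1+k^2}\int_0^\infty|\chi_{\Delta,k}(u)|^2\frac{e^{-\gamma u}}{(1+u)^4}\,du\geq c\,I_{s/\kappa}(\Delta),$$
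because $s/\kappa>\gamma$. By H\"older's inequality $I_s\leq I_{s/\kappa}^{\kappa}I_0^{1-\kappa}$, and $I_0(\Delta)\leq\|\Delta\|_2^2\leq2$ by \eqref{laguerre}. Proposition~\ref{prop:1} then yields
\begin{equation}
\label{stab}
\mathcal L_q(\rho'-\rho)\leq C\,\|h^\eta_{\rho'}-h^\eta_\rho\|_*^{2\kappa}.
\end{equation}
The same constant works for all larger values of $\eta$.

Let $\varepsilon_n=\|h^\eta_{\widehat\rho_n}-h^\eta_\rho\|_*$. By the definition of $\widehat\rho_n$ and by \eqref{variance},
\begin{equation}
\label{eps}
\varepsilon_n\leq2\|\widehat h-h^\eta_\rho\|_*+n^{-1/2},\qquad E[\varepsilon_n^2]\leq15/n .
\end{equation}
The risk bound follows from \eqref{stab} and Jensen's inequality. The coverage of $\mathcal C_n$ follows from \eqref{variance} and Markov's inequality. If $\rho$ and $\rho'$ both lie in $\mathcal C_n$, then $\|h^\eta_{\rho'}-h^\eta_\rho\|_*^2\leq8/(\alpha n)$, and \eqref{stab} applies again. \qed

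\paragraph{Proof of Theorem~\ref{theo:2}}
The bounds \eqref{eps} also hold for $\varepsilon_n=\|h^{\widetilde\eta_n}_{\widetilde\rho_n}-h^\eta_\rho\|_*$. Proposition~\ref{prop:2} gives $|\widetilde\eta_n-\eta|\leq C\varepsilon_n^\kappa$, hence the first claim. If $\ueta>\eta_0$, we may take $\kappa=1$, since $\eta_0>1/3$. The last bound in \eqref{reg} then gives
$$\|h^{\eta}_{\widetilde\rho_n}-h^\eta_\rho\|_*\leq\varepsilon_n+C|\widetilde\eta_n-\eta|\leq C\varepsilon_n .$$
We conclude by \eqref{stab} with $b=0$, $q=1/10$ and $\kappa=1$. \qed

\section{Proofs of Propositions 1 and 2}
\label{sec:8}

\paragraph{Main tools}
Proposition~\ref{prop:1} combines two facts. The noise can hide a diagonal of $\Delta$ only if, in a suitable weighted sense, this diagonal is carried by distant columns (Lemma~\ref{lm:1}). When $\rho$ has finite rank, the positivity of $\rho'$ prevents this (Lemma~\ref{lm:2}). The first step is in the spirit of the logarithmic convexity method of Agmon and Nirenberg (1963) \cite{AN}, and uses the orthogonal polynomials of Meixner (1934) \cite{Mei}. The second splits $\Delta$ into a tangent part and a positive part, as in \cite{CSV}.

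In Sections~\ref{sec:8.1} to~\ref{sec:8.3}, we fix $1<s<s_b$ and write
$$x=\frac{s-1}{s+1},\qquad r=\sqrt{s^2-1},\qquad q=xe^{-b}.$$

\subsection{A lower bound on one diagonal}
\label{sec:8.1}

\begin{lm}
\label{lm:1}
Let $k\geq0$ and $\nu=k+1$. For a nonzero square summable sequence $(y_j)$, put $S=\sum_jx^j|y_j|^2$ and $J=S^{-1}\sum_jjx^j|y_j|^2$. Then
$$\int_0^\infty\Big|\sum_jy_j\lambda_j^k(u)\Big|^2e^{-su}du\geq S\,\big(\sqrt x\,e^{-\pi r/2}\big)^{\nu}\exp\Big(-\pi rJ-\pi s\sqrt{J(J+\nu)}\Big).$$
\end{lm}

\begin{proof}
By truncation, we may assume that finitely many $y_j$ are nonzero. We shall write the integral as an exponential moment and apply Jensen's inequality.

Let $\beta_j=\binom{j+k}j^{1/2}$. We call $\sum_{j,l}\beta_j\beta_lm_{j,l}\,p_1^jp_2^l$, for small $p_1$ and $p_2$, the generating function of an array $(m_{j,l})$. Put
$$\Gamma(p_1,p_2)=r-s(p_1+p_2)+rp_1p_2 .$$
By \eqref{gen}, the array $\int_0^\infty\lambda_j^k\lambda_l^k\,e^{-su}du$ has generating function
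\begin{equation}
\label{gram}
\big(s+1-s(p_1+p_2)+(s-1)p_1p_2\big)^{-\nu}=x^{\nu/2}\,\Gamma(\sqrt x\,p_1,\sqrt x\,p_2)^{-\nu}.
\end{equation}

The density $1/(2\cosh(\pi z/2))$ has Laplace transform $1/\cos t$ for $|t|<\pi/2$. Multiply it by $e^{-z\arctan r}$, normalize, and let $Z$ be the sum of $\nu$ independent variables with the resulting law. Then
$$E[e^{tZ}]=g(t)^{-\nu},\qquad g(t)=\cos t+r\sin t,\qquad|t-\arctan r|<\pi/2 .$$
This open interval contains both $0$ and $\pi/2$, which justifies the termwise expectations below. Near $0$, the map $t\mapsto p=s\sin t/g(t)$ is analytic and invertible. Define real polynomials $P_j$, the Meixner--Pollaczek polynomials, by
$$g(t)^\nu e^{tZ}=\sum_{j\geq0}\beta_jP_j(Z)\,p^j .$$
If $p_1,p_2$ correspond to $t_1,t_2$, the addition formulas and $s^2=1+r^2$ give
\begin{align*}
g(t_1+t_2)&=g(t_1)g(t_2)\,(1-p_1p_2),\\
g'(t_1+t_2)=g(t_1+t_2+\pi/2)&=g(t_1)g(t_2)\,\Gamma(p_1,p_2).
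\end{align*}
Hence the arrays $E[P_jP_l]$, $E[ZP_jP_l]$ and $E[e^{\pi Z/2}P_jP_l]$ have the respective generating functions
$$(1-p_1p_2)^{-\nu},\qquad-\nu\,\Gamma(p_1,p_2)(1-p_1p_2)^{-\nu-1},\qquad\Gamma(p_1,p_2)^{-\nu}.$$
The first shows that the $P_j(Z)$ are orthonormal. The second shows that $E[ZP_jP_l]=0$ for $|j-l|\geq2$, and that
$$E[ZP_j^2]=-r(2j+\nu),\qquad E[ZP_jP_{j+1}]=s\sqrt{(j+1)(j+\nu)}.$$

Let $P=S^{-1/2}\sum_jx^{j/2}y_jP_j(Z)$. Then $E|P|^2=1$ and, by the Cauchy--Schwarz inequality,
$$E[Z|P|^2]\geq-r(2J+\nu)-2s\sqrt{J(J+\nu)}.$$
Comparing the third generating function with \eqref{gram}, we see that the integral in the lemma equals $S\,x^{\nu/2}E[e^{\pi Z/2}|P|^2]$. Since $|P|^2$ is a probability density with respect to the law of $Z$, Jensen's inequality bounds this from below by $S\,x^{\nu/2}\exp(\frac\pi2E[Z|P|^2])$.
\end{proof}

\subsection{The use of positivity}
\label{sec:8.2}

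Let $\rho\in\mathcal S(M,b)$, let $\rho'$ be any state, and put $\Delta=\rho'-\rho$. For $l\geq j$, define
$$w_{l,j}=q^{l-j}x^j=q^le^{bj},\qquad A=\sum_{l\geq j}w_{l,j}|\Delta_{l,j}|^2 .$$
Note that $\mathcal L_q(\Delta)\leq A<\infty$.

\begin{lm}
\label{lm:2}
We have $\sum_{l\geq j}j\,w_{l,j}|\Delta_{l,j}|^2\leq C\big(A+I_s(\Delta)\big)$.
\end{lm}

\begin{proof}
\textit{Splitting of $\Delta$.} Let $\Pi$ be the projection on the span of the $|j\rangle$ with $j\leq2M$. By \eqref{class} and Markov's inequality, $\|\Pi\psi\|^2\geq\|\psi\|^2/2$ on the range of $\rho$. In particular, $\rho$ has rank at most $2M+1$. Let $F$ be a matrix whose columns form an orthonormal basis of this range, and let $G=\Pi F(F^*\Pi F)^{-1}$. Then $G=\Pi G$, $G^*F=1$, and $G$ has operator norm at most $\sqrt2$. Since $(1-FG^*)\rho=0$, the operator
$$\sigma=(1-FG^*)\Delta(1-GF^*)=(1-FG^*)\rho'(1-GF^*)$$
is positive. Expanding the product gives
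\begin{equation}
\label{split}
\Delta=UF^*+FU^*+\sigma,\qquad U=\Delta G-\tfrac12FG^*\Delta G .
\end{equation}
The matrix $U$ involves only the columns of $\Delta$ of index at most $2M$. As $\Delta$ is Hermitian,
$$\|q^{N/2}\Delta\Pi\|_2^2\leq2q^{-2M}A,\qquad\|\Pi\Delta\Pi\|_2^2\leq2q^{-2M}A .$$
Denote by $U_j$ and $F_j$ the rows of $U$ and $F$. These bounds and \eqref{class} give
\begin{equation}
\label{rows}
\sum_jq^j\|U_j\|^2\leq CA,\qquad\sum_j(1+j)e^{bj}\|F_j\|^2\leq C .
\end{equation}

\textit{The tangent part.} The entry $(l,j)$ of $UF^*+FU^*$ has modulus at most $\|U_l\|\|F_j\|+\|F_l\|\|U_j\|$. For $l\geq j$ we have $jw_{l,j}=q^l\,je^{bj}\leq q^j\,le^{bl}$. So \eqref{rows} gives
$$\sum_{l\geq j}j\,w_{l,j}\,|(UF^*+FU^*)_{l,j}|^2\leq CA .$$

\textit{The positive part.} Define
$$B_j=(1+j)\int_0^{1/2}x^{(1/2+t^2)j}\,dt .$$
The integral $\int_0^{1/2}x^{jt^2}dt$ is of order $(1+j)^{-1/2}$, so that
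$$c\sqrt{1+j}\;x^{j/2}\leq B_j\leq C\sqrt{1+j}\;x^{j/2}.$$
Since $q\leq\sqrt x$, we get $jw_{l,j}\leq CB_jB_l$ for $l\geq j$. Positivity gives $|\sigma_{l,j}|^2\leq\sigma_{l,l}\sigma_{j,j}$. Therefore
$$\sum_{l\geq j}j\,w_{l,j}|\sigma_{l,j}|^2\leq C\Big(\sum_jB_j\sigma_{j,j}\Big)^2 .$$
By \eqref{split},
$$0\leq\sum_jB_j\sigma_{j,j}\leq\Big|\sum_jB_j\Delta_{j,j}\Big|+2\sum_jB_j\|U_j\|\|F_j\| .$$
The last sum is at most $C\sqrt A$, by \eqref{rows}, the identity $x^{j/2}=q^{j/2}e^{bj/2}$ and the Cauchy--Schwarz inequality.

It remains to bound $\sum_jB_j\Delta_{j,j}$. By \eqref{laguerre}, \eqref{gen} and Parseval's identity, for $0<p<1$,
$$\sum_j(1+j)p^j\Delta_{j,j}=\int_0^\infty\chi_{\Delta,0}(u)\,\frac{\partial}{\partial p}\Big[\frac p{1-p}\exp\Big(-\frac u2\,\frac{1+p}{1-p}\Big)\Big]du .$$
For $p\in[x^{3/4},x^{1/2}]$, the ratio $(1+p)/(1-p)$ exceeds $(1+x)/(1-x)=s$ by a fixed amount. By the Cauchy--Schwarz inequality, the integral then has modulus at most $C\sqrt{I_s(\Delta)}$. Taking $p=x^{1/2+t^2}$ and integrating over $0\leq t\leq1/2$ gives $|\sum_jB_j\Delta_{j,j}|\leq C\sqrt{I_s(\Delta)}$.
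\end{proof}

\subsection{Proof of Proposition~\ref{prop:1}}
\label{sec:8.3}

It suffices to show that $A\leq CI_s(\Delta)$, and we may assume that $A>I_s(\Delta)$. For each nonzero diagonal $k\geq0$ of $\Delta$, put
$$A_k=\sum_jw_{j+k,j}|\Delta_{j+k,j}|^2,\qquad J_k=A_k^{-1}\sum_jj\,w_{j+k,j}|\Delta_{j+k,j}|^2 .$$
Then $\sum_kA_k=A$, and Lemma~\ref{lm:2} gives $\sum_kA_kJ_k\leq CA$.

By \eqref{threshold}, the condition $s<s_b$ means that
$$\delta:=b+\tfrac12\log(1/x)-\tfrac\pi2r>0 .$$
With this notation $\sqrt x\,e^{-\pi r/2}=qe^\delta$. We apply Lemma~\ref{lm:1} to $y_j=\Delta_{j+k,j}$, for which $S=q^{-k}A_k$ and $J=J_k$. Since
$$\pi s\sqrt{J(J+\nu)}\leq\pi sJ+\frac{\delta\nu}2+\frac{\pi^2s^2}{2\delta}J,$$
we obtain, with $C_1=\pi(r+s)+\pi^2s^2/(2\delta)$,
$$\int_0^\infty|\chi_{\Delta,k}(u)|^2e^{-su}du\geq q\,A_k\,e^{\delta k/2}\,e^{-C_1J_k}.$$
The sequence $e^{\delta k/2}/(1+k^2)$ is bounded away from zero. A second use of Jensen's inequality gives
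$$I_s(\Delta)\geq c\sum_kA_ke^{-C_1J_k}\geq cA\exp\Big(-\frac{C_1}A\sum_kA_kJ_k\Big)\geq c\,e^{-C_1C}A .$$
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:2}}
\label{sec:8.4}

The expansion in the next lemma is the Fourier form of the one in \cite{LG}. We include its short proof.

\begin{lm}
\label{lm:3}
For every pure state $\rho$, there is a probability distribution $(p_m(\rho))_{m\geq0}$, carried by the even integers, such that
$$\frac1{2\pi}\int_0^{2\pi}|\chi_\rho(u,\phi)|^2d\phi=\sum_mp_m(\rho)\,\lambda_m^0(2u).$$
Moreover, $p_2$ is bounded away from zero on $\mathcal P(M,\theta)$.
\end{lm}

\begin{proof}
Take two copies of $\rho=|\psi\rangle\langle\psi|$ and form the modes $a_\pm=(a_1\pm a_2)/\sqrt2$. Let $\rho_-$ be the reduced state of the mode $a_-$, and let $(p_m)$ be its diagonal. The operator $D(z)\otimes D(-z)$ displaces this mode by $\sqrt2z$, so $|\chi_\rho(u,\phi)|^2=\chi_{\rho_-}(2u,\phi)$. The expansion is then \eqref{laguerre} with $k=0$.

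Let $f(z)=\sum_j\psi_jz^j/\sqrt{j!}$ be the Bargmann function of $\psi$. In the modes $a_\pm$, the Bargmann function of $\psi\otimes\psi$ is
$$f\Big(\frac{z_++z_-}{\sqrt2}\Big)f\Big(\frac{z_+-z_-}{\sqrt2}\Big),$$
and $p_m=0$ exactly when the coefficient of $z_-^m$ vanishes identically. This holds for all odd $m$. The coefficient of $z_-^2$ is $\frac12(ff''-f'^2)(z_+/\sqrt2)$. It vanishes only if $f'/f$ is constant, that is, if $\psi$ is coherent. Thus $p_2$ is positive on $\mathcal P(M,\theta)$. It is also continuous for the trace norm, in which this class is compact because of the energy bound.
\end{proof}

For $h=h^\eta_\rho$ with $\rho$ pure, and $\zeta>\eta/2$, define
$$H_h(\zeta)=2\zeta\int_0^\infty e^{(1-2\zeta)u}\sum_{k\in\mathbb Z}|h_k(u)|^2\,du .$$
By Lemma~\ref{lm:3}, $\sum_k|h_k(u)|^2=e^{-u}\sum_mp_m(\rho)L^0_m(2\eta u)$. Since $|L_m^0(2\eta u)|\leq e^{\eta u}$, we may integrate term by term, and we find
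\begin{equation}
\label{purity}
H_h(\zeta)=\sum_mp_m(\rho)\,(1-\eta/\zeta)^m .
\end{equation}
This is $2\pi$ times the functional $d^2$ of the state $\Lambda_{\eta/(2\zeta)}(\rho)$. It is computed from $h$ without knowing $\eta$, and it is smallest at $\zeta=\eta$.

Now let $g=h^{\eta'}_{\rho'}$, and assume by symmetry that $\eta'\leq\eta$. By \eqref{purity},
$$H_h'(\eta)=0,\qquad H_g'(\eta)\geq2p_2(\rho')\,\frac{\eta'(\eta-\eta')}{\eta^3}\geq c\,(\eta-\eta').$$
Differentiating under the integral sign, we deduce that
\begin{equation}
\label{diff}
\eta-\eta'\leq C\int_0^\infty(1+u)\,e^{(1-2\eta)u}\,\Big|\sum_k\big(|g_k(u)|^2-|h_k(u)|^2\big)\Big|\,du .
\end{equation}
Put $\Theta(u)^2=\sum_k|g_k(u)-h_k(u)|^2/(1+k^2)$. By \eqref{reg} and Parseval's identity,
$$\Theta(u)\leq2e^{-(1-\eta)u/2},\qquad\sum_k(1+k^2)|g_k(u)+h_k(u)|^2\leq C(1+u)e^{-(1-\eta)u}.$$
We apply the Cauchy--Schwarz inequality to the sum in \eqref{diff}, and then use the first bound on the factor $\Theta^{1-\kappa}$. This gives
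$$\eta-\eta'\leq C\int_0^\infty\Theta(u)^\kappa\,(1+u)^{3/2}\,e^{-(2\eta-\kappa(1-\eta))u/2}\,du .$$
We have $2\eta-\kappa(1-\eta)\geq2\ueta-\kappa(1-\ueta)>0$. H\"older's inequality therefore bounds the right-hand side by $C(\int_0^\infty\Theta^2(1+u)^{-4}du)^{\kappa/2}=C\|g-h\|_*^\kappa$. \qed

\section{Proofs of the lower bounds}
\label{sec:9}

Each part of Theorem~\ref{theo:3} is reduced to two hypotheses, as in Chapter~2 of Tsybakov (2009) \cite{Tsy}. If the two laws of the data are at total variation distance at most $3/4$, and the two values to be estimated differ by $\varphi_n$, then the maximal quadratic risk of any estimator is at least $\varphi_n^2/32$.

\subsection{General states}
\label{sec:9.1}

As in \cite{BGA} and \cite{Mez}, we perturb a diagonal state with heavy tails at high frequency. Let $\mu_j=c_0(1+j)^{-4}$ for $j\geq1$ and $\mu_0=1-\sum_{j\geq1}\mu_j$. We take $c_0>0$ so small that $\mu_0\geq c_0$ and $2\sum_jj\mu_j\leq M$. Let $\rho_0=\operatorname{diag}(\mu_j)$. By \eqref{iso}, $\Lambda_\eta(\rho_0)_{j,j}=\eta^{-1}E[\mu_{T-1}]$, where $T$ is the time of the $(j+1)$th success in Bernoulli trials with parameter $\eta$. As $E[T]=(j+1)/\eta$, Jensen's inequality gives
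\begin{equation}
\label{tail}
\Lambda_\eta(\rho_0)_{j,j}\geq c_0\,\eta^3(1+j)^{-4}.
\end{equation}

Fix a nonzero smooth function $f\geq0$ supported in $[0,1]$, and let $u_n=\frac\eta{1-\eta}\log n$. Let $\Delta$ be the diagonal matrix with entries $\Delta_{j,j}=\int f(u-u_n)\lambda_j^0(u)\,du$. The symmetric operator $\mathcal D=-\frac d{du}u\frac d{du}+\frac u4+\frac12$ satisfies $\mathcal D\lambda_j^0=(j+1)\lambda_j^0$. Parseval's identity for $\mathcal D^4f(\cdot-u_n)$ therefore gives $|\Delta_{j,j}|\leq Cu_n^4(1+j)^{-4}$. So $\Delta$ is trace class, $\chi_\Delta=f(u-u_n)$ and $\tr\Delta=f(-u_n)=0$. For $c_1>0$ small enough, $\rho_1=\rho_0+c_1u_n^{-4}\Delta$ is thus a state of energy at most $M$. The entries $(0,0)$ of $\rho_0$ and $\rho_1$ differ by at least $c\,u_n^{-4}e^{-u_n/2}$.

Next, $\chi_{\Lambda_\eta(\Delta)}=f(\eta u-u_n)e^{-(1-\eta)u/2}$. Applying $\mathcal D^2$ to this function gives
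$$\sum_j(1+j)^4\,\Lambda_\eta(\Delta)_{j,j}^2\leq Cu_n^4/n .$$
By \eqref{tail}, the diagonals of $\Lambda_\eta(\rho_1)$ and $\Lambda_\eta(\rho_0)$ have chi-square divergence $O(u_n^{-4}/n)$. Both states are diagonal, so the trace distance between their $n$th tensor powers tends to zero. This proves part~1. \qed

\subsection{Pure states}
\label{sec:9.2}

We superpose a state close to the vacuum with a distant coherent state, in such a way that the loss erases their relative sign.

Choose $\epsilon>0$ with $(1+\epsilon)/\log(1/\eta)<\kappa$, and put
$$k=\Big\lceil\frac{\log(8n)}{\log(1/\eta)}\Big\rceil,\qquad\beta=\sqrt{(1+\epsilon)k},\qquad\tau=1/k .$$
The vector $e=D(-\beta)|0\rangle$ has a Poisson photon number of mean $\beta^2$. Let $v$ be its projection on the span of the $|j\rangle$ with $j\geq k$, divided by the norm $\mu$ of this projection. Then $\mu\to1$. Define the unit vectors
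$$\omega_\pm=\sqrt{1-\tau^2}\,v\pm\tau|0\rangle,\qquad\psi_\pm=D(\beta)\,\omega_\pm .$$

\paragraph{Energy}
Since $ae=-\beta e$, we have $\|(a+\beta)v\|=\beta|e_{k-1}|/\mu$, which tends to zero exponentially in $k$. Hence $\|a\psi_\pm\|=\|(a+\beta)\omega_\pm\|\leq o(1)+\tau\beta\to0$. Both states have energy at most $M$ for large $n$.

\paragraph{Separation}
We have $\langle0|\psi_\pm\rangle=\sqrt{1-\tau^2}\,\mu\pm\tau\exp(-\beta^2/2)$. The two values of $\rho_{0,0}$ therefore differ by $\varphi_n=(4+o(1))\,\tau\exp(-\beta^2/2)$, and $\varphi_n^2\geq c\,n^{-\kappa}$.

\paragraph{Distance between the hypotheses}
By the covariance of $\Lambda_\eta$ under displacements, we may replace $\psi_\pm$ by $\omega_\pm$. The attenuated states have the purifications
$$\Psi_+=V_\eta\omega_+,\qquad\Psi_-=\big(1\otimes(1-2|0\rangle\langle0|)\big)V_\eta\omega_- .$$
By \eqref{iso}, $\Psi_+-\Psi_-=2\sqrt{1-\tau^2}\,(\eta^{N/2}v)\otimes|0\rangle$, whose squared norm is at most $4\eta^k\leq1/(2n)$. Thus $|\langle\Psi_+|\Psi_-\rangle|^n\geq(1-\frac1{4n})^n\geq3/4$. For any measurement of $n$ copies, the total variation distance is then at most $\sqrt{1-9/16}<3/4$. This proves part~2. \qed

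\subsection{The efficiency}
\label{sec:9.3}

For a single photon, additional loss amounts to mixing with the vacuum. We imitate this mixing inside a pure state, by the interference of two components of high energy. Below, $m\geq2$ is an integer and $K\geq1$ is an absolute constant, which may increase from line to line.

\paragraph{Two vectors which imitate the vacuum}
We use a partial fraction expansion of the kind found in Pad\'e approximation of the logarithm. Define $c_{2m},\ldots,c_{4m}$ by
$$R(y)=\prod_{j=1}^m\Big(1-\frac yj\Big)\prod_{v=2m}^{4m}\Big(1-\frac yv\Big)^{-1}=\sum_{v=2m}^{4m}\frac{c_v}{v-y}.$$
Computing the residues gives
$$|c_v|=\frac{(4m)!}{(2m-1)!\,(v-2m)!\,(4m-v)!}\binom{v-1}m\leq K^m .$$
Since $R(y)=O(|y|^{-m-1})$ at infinity, $\sum_vc_vP(v)=0$ for every polynomial $P$ of degree less than $m$. The numbers $t_v=\sqrt{v!/m^v}$ lie in $[K^{-m},K^m]$ for $v\leq5m$. Put
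$$f=\sum_{v=2m}^{4m}\frac{c_v}{t_v}\,|v\rangle,\qquad g=\sum_{v=m}^{5m}\frac{t_v}{v}\,|v\rangle,\qquad S=\|f\|^2+\|g\|^2\leq K^m .$$
For $0\leq j,l\leq m$ and $k=j-l$,
$$\langle f|a^{*j}a^l|g\rangle=m^{k/2}\sum_{v=2m}^{4m}c_v\,\frac{(v-k)(v-k-1)\cdots(v-k-l+1)}{v-k}.$$
If $l\geq1$, the fraction is a polynomial in $v$ of degree $l-1$, and the sum vanishes. If $l=0$, the sum is $R(j)$, which equals $1$ for $j=0$ and $0$ for $1\leq j\leq m$. In particular $\langle f|g\rangle=1$.

Let $\Delta$ be one of the three operators
$$|g\rangle\langle f|-|0\rangle\langle0|,\qquad|1\rangle\langle f|,\qquad|1\rangle\langle g| .$$
Then $\tr(\Delta a^{*j}a^l)=0$ whenever $j+l\leq m-2$. By \eqref{iso}, $\Lambda_{z^2}(\Delta)$, $0<z<1$, extends to a matrix polynomial in $z$ whose trace norm is at most $K^m$ on the unit circle. A matrix of given finite size is a linear function of its moments, so by \eqref{moments} this polynomial is divisible by $z^{m-1}$. The maximum principle yields
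\begin{equation}
\label{schwarz}
\|\Lambda_\eta(\Delta)\|_1\leq K^m\eta^{(m-1)/2}.
\end{equation}

\paragraph{The two hypotheses}
Let $\eta_*<1/2$ be small, to be fixed below, and let $\delta=\eta_*^{m/6}$. Put
$$\psi_\pm=\sqrt{\mu_\pm}\,|1\rangle+\sqrt\delta\,(g\pm f),\qquad\mu_\pm=1-\delta(S\pm2),$$
$$\eta_+=\eta_*,\qquad\eta_-=\eta_*\,\mu_+/\mu_- .$$
The $\psi_\pm$ are unit vectors and $\eta_+-\eta_-=4\eta_*\delta/\mu_-$. Because $\mu_+\eta_+=\mu_-\eta_-$, the positive operator
$$\sigma_0=\Lambda_{\eta_\pm}\big(\mu_\pm|1\rangle\langle1|\pm2\delta|0\rangle\langle0|\big)=\mu_\pm\eta_\pm|1\rangle\langle1|+(1-\delta S-\mu_\pm\eta_\pm)|0\rangle\langle0|$$
is the same for both signs. Let $\Omega=|f\rangle\langle f|+|g\rangle\langle g|$. Expanding $|\psi_\pm\rangle\langle\psi_\pm|$ and using \eqref{schwarz}, we get
\begin{equation}
\label{close}
\big\|\Lambda_{\eta_\pm}(|\psi_\pm\rangle\langle\psi_\pm|)-\sigma_0-\delta\Lambda_{\eta_\pm}(\Omega)\big\|_1\leq CK^m\delta^3,
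\end{equation}
where $C$ now depends on $\eta_*$ only.

\paragraph{Distance between the hypotheses}
Given $(X,\Phi)$, the Gaussian laws of $Y$ under the efficiencies $\eta_\pm$ have squared Hellinger distance at most $C\delta^2(1+X^2)$. The operator $\delta\Omega$ has trace $\delta S$ and involves at most $5m$ photons. By convexity, the homodyne measures of $\delta\Lambda_{\eta_\pm}(\Omega)$ thus have squared Hellinger distance at most $C\delta^3Sm$. Adding the common measure of $\sigma_0$ does not increase this distance. Finally, a squared Hellinger distance is bounded by the $\mathbb L_1$ distance, hence by the trace norm. With \eqref{close} and the triangle inequality, the laws of one observation under $(\psi_\pm,\eta_\pm)$ have squared Hellinger distance at most $CK^m\delta^3$.

We now fix $\eta_*$ so that $K\eta_*^{1/12}\leq1/2$, for the final value of $K$. The last bound is then at most $C\delta^{5/2}$, and $\delta Sm\to0$ as $m\to\infty$. Consequently $\psi_\pm\to|1\rangle$, their energies tend to $1$, and $\eta_-\to\eta_*$. As $\sup_z|\langle1|D(z)|0\rangle|^2=1/e<1/2$, both hypotheses lie in $\mathcal P(M,\theta)\times[\ueta,1]$ for large $m$.

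Take the smallest $m$ such that $nC\delta^{5/2}\leq1/2$. The laws of the two samples are then at total variation distance at most $\sqrt{1/2}<3/4$, while $\eta_+-\eta_-\geq c\,n^{-2/5}$. This proves part~3. \qed

\end{document}
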